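# A THREE-POINT CRITERION FOR THE SOLVABILITY OF GENERAL NONLINEAR VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We prove that an antisymmetric relation on a weakly compact convex subset of a Banach space has a greatest element if its upper sections are norm closed and it has the KKM property for triples of points. The sections need be neither convex nor weakly closed. It follows that the 0-diagonal concavity in the existence and uniqueness theorems of Liu, Sun, Shim, and Kang can be replaced by a three-point sign condition. This condition is necessary and sufficient for solvability on all closed convex sets that meet the domain of the convex term. We also show, with no monotonicity or convexity assumption on the bifunction, that a jointly norm upper semicontinuous equilibrium problem has exactly one solution on every weakly compact convex set as soon as it has exactly one on every triangle.

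## 1. Introduction

Variational-like inequalities in reflexive Banach spaces were treated by Ding [9] and by Liu, Sun, Shim, and Kang [16]; see [15, 19] for later variants. The theorems of [16] combine strong monotonicity with 0-diagonal concavity, a notion due to Zhou and Chen [20], and are derived from a minimax inequality of Ding and Tan [10]. Like Fan's lemma [11], that inequality requires semicontinuity in the topology that provides compactness. This is the weak topology, whereas the data are continuous only in norm.

The theory of equilibrium problems meets this difficulty in two ways. One is a limit condition along weakly convergent nets [3]. The other is Minty's device, which moves the weak closedness to the second variable, where it usually comes from convexity or quasiconvexity [1, 2, 5]. The criteria of Tian [17] and of Cotrina and Svensson [6], and the recent result [4, Theorem 3.2], also impose a closedness condition in the topology of compactness.

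We show that, for strictly monotone problems, norm upper semicontinuity in the first variable and a sign condition on triples of points give existence under a weak compactness form of coercivity. If the problem is also upper semicontinuous along segments in the second variable, the sign condition is equivalent to solvability on all triangles. For jointly upper semicontinuous problems, monotonicity can be replaced by uniqueness on triangles. These results contain both theorems of [16] and close a gap in their proofs. The main tool is Theorem 3.1, which appears to be new even in Hilbert space.

## 2. Preliminaries

Throughout, $B$ is a real Banach space and $D\subset B$ is nonempty, closed, and convex. Topological terms refer to the norm unless the weak topology is named. A *triangle* is the convex hull of at most three points, so segments and points count as triangles.

We are given mappings $T,A:D\to B^*$, $N:B^*\times B^*\to B^*$, and $\eta:D\times D\to B$, a bilinear form $a$ on $B$, an element $z^*\in B^*$, and a proper convex lower semicontinuous $f:D\to(-\infty,+\infty]$. The problem posed in [16] asks for $u\in\operatorname{dom}f$ with

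$$\langle N(Tu,Au)-z^*,\eta(v,u)\rangle+a(u,v-u)\ge f(u)-f(v),\qquad\forall v\in D.\tag{2.1}$$

For a convex set $C\subset D$ that meets $\operatorname{dom}f$, *problem (2.1) on $C$* is obtained by requiring $u,v\in C$. We write $g(u,v)$ for the left side of (2.1). For $u,v\in\operatorname{dom}f$ we put

$$\varphi(u,v)=g(u,v)+f(v)-f(u),\qquad u\succeq v\iff\varphi(u,v)\ge0.\tag{2.2}$$

Two special cases should be noted.

(A) The choice $N(x,y)=x-y$, $a=0$, $z^*=0$ gives the problem of [9].

(B) Let $h:D\times D\to\mathbb R$ be arbitrary. Take $N=0$, $a=0$, $f=0$, and $\eta(v,u)=h(u,v)e$, where $\langle z^*,e\rangle=-1$. Then $g=h$, so every equilibrium problem has the form (2.1).

**Definition 2.1.** A closed convex set $C\subset D$ is *admissible* if, for some $v_0\in C\cap\operatorname{dom}f$, the set

$$G=\{u\in C\cap\operatorname{dom}f:\varphi(u,v_0)\ge0\}$$

is relatively weakly compact and $f$ is bounded above on $G$.

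Every triangle in $\operatorname{dom}f$ is admissible. If $f=0$, so is every nonempty weakly compact convex subset of $D$.

**Definition 2.2.** Let $\succeq$ be any binary relation on a convex set $K\subset B$. A point $u\in C\subset K$ is a *greatest element* of $C$ if $u\succeq v$ for all $v\in C$. We say that $u$ *dominates* $v$, written $u\triangleright v$, if $u$ is a greatest element of the segment $[u,v]$. We consider the following properties.

- (R1) If $u\succeq v$ and $v\succeq u$, then $u=v$.
- (R2) For each $v\in K$, the set $\{u\in K:u\succeq v\}$ is closed in $K$.
- (R3) If $v_1,v_2,v_3\in K$, not necessarily distinct, and $u\in\operatorname{co}\{v_1,v_2,v_3\}$, then $u\succeq v_i$ for some $i$.
- (R4) For each $u\in K$, the set $\{v\in K:u\succeq v\}$ meets every segment of $K$ in a closed set.

Neither transitivity nor completeness is assumed. Under (R1), a set has at most one greatest element. For the relation (2.2), the solutions of (2.1) on $C$ are the greatest elements of $C\cap\operatorname{dom}f$.

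We use two known lemmas and then prove two more.

**LEMMA 2.3** [11]. *Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $E(v)\subset K$ be closed for each $v\in K$. If $\operatorname{co}\{v_1,\dots,v_m\}\subset\bigcup_iE(v_i)$ for all $v_1,\dots,v_m\in K$, then $\bigcap_{v\in K}E(v)\ne\emptyset$.*

**LEMMA 2.4.** *(1) [7] For each weakly compact $K\subset B$ there are a reflexive Banach space $Y$ and an injective bounded linear map $\iota:Y\to B$ such that $K$ lies in the image of the unit ball of $Y$.*

*(2) [8, 18] Every reflexive Banach space has an equivalent norm whose square is continuously Fréchet differentiable.*

**LEMMA 2.5.** *Assume (R1), (R2), and (R3). If $v_1,\dots,v_m\in K$ and $u\in\operatorname{co}\{v_1,\dots,v_m\}$, then $u\triangleright v_i$ for some $i$.*

*Proof.* Let $P$ be the set of points of $K$ that $u$ does not dominate. By (R3), $u\succeq u$, so $u\notin P$. It therefore suffices to show that $P$ is convex.

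Take $v_1,v_2\in P$ and $v\in[v_1,v_2]$. Choose $t_i\in(0,1]$ such that $w_i=u+t_i(v_i-u)$ satisfies $u\not\succeq w_i$. If $v=u$, then $u\in[w_1,w_2]$, contrary to (R3). Hence $v\ne u$.

For $0<t\le\min\{t_1,t_2\}$, the point $x=u+t(v-u)$ lies in $\operatorname{co}\{u,w_1,w_2\}$. For small $t$, (R2) gives $x\not\succeq w_1$ and $x\not\succeq w_2$. Then $x\succeq u$ by (R3), and $u\not\succeq x$ by (R1). Thus $v\in P$. $\square$

**LEMMA 2.6.** *Assume (R1), (R2), and (R4). If every triangle $\Delta\subset K$ has a greatest element $S(\Delta)$, then (R3) holds.*

*Proof.* Let $\Delta_\theta\subset K$ be a family of nondegenerate segments in a fixed line, or of nondegenerate triangles in a fixed plane, whose vertices depend continuously on a real parameter $\theta$. Then $S(\Delta_\theta)$ is continuous in $\theta$. Indeed, let $\theta_n\to\theta$ and let $s\in\Delta_\theta$ be a cluster point of $S(\Delta_{\theta_n})$. A relative interior point $v$ of $\Delta_\theta$ lies in $\Delta_{\theta_n}$ for large $n$, so $s\succeq v$ by (R2). By (R4) this extends to all $v\in\Delta_\theta$, and $s=S(\Delta_\theta)$ by (R1).

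We first prove that

$$u\in[v_1,v_2]\ \Longrightarrow\ u\succeq v_1\ \text{ or }\ u\succeq v_2.\tag{2.3}$$

Points are triangles, so $\succeq$ is reflexive and we may assume $u\notin\{v_1,v_2\}$. Identify the segment with $[0,1]$, oriented so that $s=S([0,1])\le u$. The function $x\mapsto S([x,1])$ is continuous on $[s,u]$. It equals $s$ at $x=s$ and is at least $u$ at $x=u$. Hence it takes the value $u$, which proves (2.3).

Next we show that

$$u\ne v,\quad x\in(u,v],\quad u\triangleright x\ \Longrightarrow\ u\succeq v.\tag{2.4}$$

If $s=S([u,v])$ differed from $u$, we could choose $x'\in(u,x]\cap(u,s)$. Then $u\succeq x'$ and $s\succeq x'$, so (R1) would contradict (2.3) for $x'\in[u,s]$. Thus $s=u$, and (2.4) follows.

Now let $u\in\operatorname{co}\{v_1,v_2,v_3\}$. By (2.3), we may assume that this triangle is nondegenerate and that $u$ is in its relative interior. Identify its plane affinely with $\mathbb C$ so that $u=0$. For a small fixed $\varepsilon>0$, put

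$$\Delta_\theta=\varepsilon e^{\mathrm i\theta}\operatorname{co}\{1,\mathrm i,-\mathrm i\},\qquad s(\theta)=S(\Delta_\theta).$$

Then $s$ is a continuous loop with $\operatorname{Re}(e^{-\mathrm i\theta}s(\theta))\ge0$ and $s(\theta)\succeq0$.

Suppose that $s$ never vanishes. It is then linearly homotopic to $e^{\mathrm i\theta}$ in $\mathbb C\setminus\{0\}$, so it meets every ray from $0$. In particular, $0$ lies between two points $s(\theta)$ and $s(\theta')$. By (R1), this contradicts (2.3).

Hence $s(\theta)=0$ for some $\theta$. Since $0\in\operatorname{co}\{v_1,v_2,v_3\}$, some $v_j$ satisfies $\operatorname{Re}(e^{-\mathrm i\theta}v_j)\ge0$. An initial piece of $[0,v_j]$ then lies in $\Delta_\theta$, and (2.4) gives $0\succeq v_j$. $\square$

## 3. Existence and uniqueness theorems

We begin with the result that takes the place of the minimax inequality, and then apply it to (2.1).

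**THEOREM 3.1.** *Let $K$ be a nonempty weakly compact convex subset of a Banach space. A relation on $K$ that satisfies (R1), (R2), and (R3) has exactly one greatest element.*

*Proof.* Only existence needs proof. In the notation of Lemma 2.4(1), the set $\iota^{-1}(K)$ is bounded, closed, and convex. It is mapped onto $K$ by a continuous affine bijection, and the pulled-back relation satisfies (R1)–(R3). We may therefore assume that the space $B$ is reflexive and has a norm as in Lemma 2.4(2).

For $V\subset K$ and $u\in K$, put

$$E(V,u)=\text{the weak closure of }\{y\in V:y\triangleright u\}.$$

Call a pair $(U,V)$ of disjoint, relatively norm open subsets of $K$ *singular* if there are $q\in U$, $p\in K\setminus\{q\}$, and $\gamma\in[0,1)$ such that

$$q\triangleright p,\qquad(1-\gamma)p+\gamma u\in E(V,u)\quad\text{for all }u\in U.\tag{3.1}$$

We show that a singular pair exists if there is no greatest element. Every singular pair then produces a smaller one with the two sides exchanged, and in the limit this violates (R1).

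*Step 1. If $K$ has no greatest element, there is a singular pair.*

By Lemma 2.5 and Lemma 2.3, applied in the weak topology, there is $p\in\bigcap_{u\in K}E(K,u)$. Choose $w\in K$ with $p\not\succeq w$. By (R2), (R3), and Lemma 2.3, the segment $[p,w]$ has a greatest element $q$. Clearly $q\ne p$ and $q\triangleright p$.

Choose $\ell\in B^*$ and $\kappa\in\mathbb R$ with $\ell(p)<\kappa<\ell(q)$, and set

$$U_0=K\cap\{\ell>\kappa\},\qquad V_0=K\cap\{\ell<\kappa\}.$$

Since $\{\ell<\kappa\}$ is a weak neighborhood of $p$, we have $p\in E(V_0,u)$ for all $u\in K$. Thus $(U_0,V_0)$ is singular with $\gamma=0$.

*Step 2. If $(U,V)$ is singular and $\varepsilon>0$, there is a singular pair $(U',V')$ of sets of diameter at most $\varepsilon$ with $\overline{U'}\subset V$ and $\overline{V'}\subset U$.*

Take $q,p,\gamma$ as in (3.1), and translate so that $p=0$. Let $M=\sup_{x\in K}\|x\|$. Choose $r\in(0,\varepsilon/2)$ so small that the closure of

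$$V'=\{x\in K:\|x-q\|<r\}$$

lies in $U$. Suppose that no suitable $U'$ exists. Then the following holds.

$(*)$ If $u\in V'$, $y\in V$, $y\triangleright u$, and $\tau\in(0,1)$, then every norm neighborhood of $y$ contains a point $y'\in V$ with $(1-\tau)u+\tau y'\notin E(V',y')$.

Indeed, if $(*)$ failed, a small relative ball $U'$ about $y$ would be suitable, with $(y,u,\tau)$ in the role of $(q,p,\gamma)$. Here $y\ne u$ because $U$ and $V$ are disjoint.

Fix $s_0\in(0,1-\gamma)$ with $4Ms_0<(1-\gamma)r$, and put $x_0=(1-s_0)q$. Since $q\triangleright0$ and $x_0\ne q$, (R1) gives $x_0\not\succeq q$. By (R2), there is $\rho>0$ such that the function $\psi(x)=\|x-x_0\|^2$ satisfies

$$x\in K,\quad\psi(x)\le\rho^2\ \Longrightarrow\ x\not\succeq q.\tag{3.2}$$

We construct points $x_j\in K$ and $y_j\in V$, and numbers $s_j\ge0$ and $\tau_j>0$. With $t_j=\tau_0+\dots+\tau_{j-1}$ and $t_0=0$, they will satisfy:

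- (i) $x_j\in(1-s_j)\operatorname{co}\{q,y_1,\dots,y_j\}$;
- (ii) $(1-\gamma)t_j\le s_0-s_j$;
- (iii) $\|x_j-x_0\|\le2Mt_j$ and $\psi(x_j)\le\rho^2t_j$;
- (iv) $x_j\notin E(V',y_i)$ for $1\le i\le j$.

These conditions hold for $j=0$. Whenever they hold, we have

$$s_j\le s_0,\qquad t_j\le\frac{s_0}{1-\gamma}<1,\qquad\|x_j-q\|\le\frac{3Ms_0}{1-\gamma}<r.\tag{3.3}$$

The construction stops if $s_j=0$. If $s_j>0$, let $\tau_j$ be the largest of the numbers $\tau=2^{-n}s_j/(1-\gamma)$, $n=0,1,2,\dots$, for which

$$\|\psi'(x)-\psi'(x_j)\|\le\frac{\rho^2}{4M}\qquad\text{whenever }\|x-x_j\|\le2M\tau.\tag{3.4}$$

Such a number exists because $\psi'$ is continuous, and $\tau_j<1$. Put

$$\sigma=(1-\gamma)\tau_j\le s_j,\qquad u=\frac{x_j}{1-\sigma}.$$

By (i) and $0\in K$, we have $u\in K$. Moreover, $\|u-x_j\|=\sigma\|u\|\le Ms_0$, so (3.3) and the choice of $s_0$ give $u\in V'\subset U$. Hence $\gamma u\in E(V,u)$ by (3.1). Note also that

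$$(1-\tau_j)u+\tau_jy=x_j+\tau_j(y-\gamma u),\qquad\forall y\in B.\tag{3.5}$$

Let $W$ be the set of all $y\in B$ such that

$$x_j+\tau_j(y-\gamma u)\notin\bigcup_{1\le i\le j}E(V',y_i),\qquad\langle\psi'(x_j),y-\gamma u\rangle<\frac{\rho^2}{2}.$$

This set is weakly open, and it contains $\gamma u$ by (iv). It therefore contains a point $y\in V$ with $y\triangleright u$. Since $W$ is also norm open, $(*)$ provides $y_{j+1}\in W\cap V$ such that

$$x_{j+1}:=(1-\tau_j)u+\tau_jy_{j+1}\notin E(V',y_{j+1}).$$

Together with (3.5) and $y_{j+1}\in W$, this gives (iv) for $j+1$.

Condition (i) holds with

$$s_{j+1}=\frac{1-\tau_j}{1-\sigma}\,(s_j-\sigma).\tag{3.6}$$

Since $\sigma\le\tau_j$, we have $0\le s_{j+1}\le s_j-\sigma$, which gives (ii). By (3.5), $\|x_{j+1}-x_j\|\le2M\tau_j$. By (3.4) and the mean value theorem,

$$\psi(x_{j+1})-\psi(x_j)\le\tau_j\langle\psi'(x_j),y_{j+1}-\gamma u\rangle+2M\tau_j\frac{\rho^2}{4M}\le\rho^2\tau_j.$$

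Thus (iii) holds as well.

We claim that the construction stops. Otherwise $\sum_j\tau_j\le1$, so $\tau_j\to0$ and $x_j$ converges in norm to some $x_\infty$. The choice $n=0$ never occurs, since by (3.6) it gives $s_{j+1}=0$. By maximality, (3.4) then fails for $\tau=2\tau_j$ at every stage. This contradicts the continuity of $\psi'$ at $x_\infty$.

Hence $s_k=0$ for some $k$, and $x_k\in\operatorname{co}\{q,y_1,\dots,y_k\}$. By (3.3), $x_k\in V'$, so (iv) shows that $x_k$ dominates none of $y_1,\dots,y_k$. By (iii), (3.3), and (3.2), it does not dominate $q$ either. This contradicts Lemma 2.5 and proves Step 2.

*Step 3. Conclusion.*

Suppose that $K$ has no greatest element. Steps 1 and 2 give singular pairs $(U_n,V_n)$, $n\ge0$, of nonempty sets whose diameters tend to zero, with $\overline{U_{n+1}}\subset V_n$ and $\overline{V_{n+1}}\subset U_n$. As $K$ is complete, there are points

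$$b\in U_0\cap V_1\cap U_2\cap\cdots,\qquad b'\in V_0\cap U_1\cap V_2\cap\cdots.$$

They are distinct because $U_0\cap V_0=\emptyset$.

For even $n$ we have $b\in U_n$, so $E(V_n,b)\ne\emptyset$ by (3.1). Thus there is $w_n\in V_n$ with $w_n\succeq b$. These points converge in norm to $b'$, and (R2) gives $b'\succeq b$. The odd indices give $b\succeq b'$ in the same way. This contradicts (R1). $\square$

**THEOREM 3.2.** *Suppose that $g(\cdot,v)$ is upper semicontinuous on $D$ for every $v\in D$, and that*

$$g(u,v)+g(v,u)<0\qquad\text{for all distinct }u,v\in D.\tag{3.7}$$

*Consider the following statements.*

*(a) For all $v_1,v_2,v_3\in\operatorname{dom}f$ and all $u\in\operatorname{co}\{v_1,v_2,v_3\}$,*

$$\max_{1\le i\le3}\big[g(u,v_i)+f(v_i)-f(u)\big]\ge0.\tag{3.8}$$

*(b) Problem (2.1) has exactly one solution on every admissible set.*

*(c) Problem (2.1) has a solution on every triangle in $\operatorname{dom}f$.*

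*Then (a) implies (b), and (b) implies (c). If each $g(u,\cdot)$ is upper semicontinuous on every segment of $D$, the three statements are equivalent.*

*Proof.* Consider the relation (2.2) on the convex set $\operatorname{dom}f$. It satisfies (R1) by (3.7), and (R2) because $g(\cdot,v)-f$ is upper semicontinuous. Statement (a) is exactly (R3).

Assume (a), and let $C$, $v_0$, and $G$ be as in Definition 2.1. For $w\in C\cap\operatorname{dom}f$, put

$$K_w=\overline{\operatorname{co}}\,(G\cup\{v_0,w\}).$$

This set is weakly compact by Krein's theorem. It lies in $C\cap\operatorname{dom}f$, because $C$ and the sublevel sets of $f$ are closed and convex. By Theorem 3.1, $K_w$ has a greatest element $u_w$.

Since $u_w\succeq v_0$, we have $u_w\in G\subset K_{v_0}\subset K_w$. Thus $u_w$ is also greatest in $K_{v_0}$, and so $u_w=u_{v_0}$. Consequently $u_{v_0}\succeq w$ for every $w\in C\cap\operatorname{dom}f$. Uniqueness follows from (R1), and (b) is proved.

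Triangles in $\operatorname{dom}f$ are admissible, so (b) implies (c). Finally, a finite convex function on a segment is upper semicontinuous. The additional assumption therefore gives (R4), and (c) implies (a) by Lemma 2.6. $\square$

Under joint semicontinuity, the monotonicity assumption (3.7) can be removed as well.

**THEOREM 3.3.** *Suppose that $\varphi$ is upper semicontinuous on $\operatorname{dom}f\times\operatorname{dom}f$. Then (2.1) has exactly one solution on every admissible set if and only if it has exactly one solution on every triangle in $\operatorname{dom}f$.*

*Proof.* Necessity is clear. For sufficiency, we work with the dominance relation $\triangleright$ of (2.2) in place of $\succeq$. The two relations have the same greatest elements on each convex subset of $\operatorname{dom}f$.

If $u\triangleright v$ and $v\triangleright u$, then both points solve (2.1) on $[u,v]$, so $u=v$. Thus $\triangleright$ satisfies (R1). Its graph is

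$$\bigcap_{0\le t\le1}\{(u,v):\varphi(u,(1-t)u+tv)\ge0\},$$

which is closed in $\operatorname{dom}f\times\operatorname{dom}f$. Hence $\triangleright$ satisfies (R2) and (R4), and Lemma 2.6 gives (R3).

By Theorem 3.1, each set $K_w$ of the preceding proof has a unique greatest element $u_w$. As before, $u_w\in G$, so $u_w=u_{v_0}$, and this point solves (2.1) on $C$. It is the only solution by (R1) for $\triangleright$. $\square$

**COROLLARY 3.4.** *Let $B$ be reflexive, and let $T$, $A$, $N$, and $a$ be continuous. Assume that $\eta(v,u)=-\eta(u,v)$ and that, for each $v\in D$, the map $\eta(\cdot,v)$ is continuous with $\sup_{u\in D}\|\eta(u,v)\|/(1+\|u\|)<\infty$. Suppose that, for some $\mu>0$ and all $u,v\in D$,*

$$\langle N(Tu,Au)-N(Tv,Av),\eta(u,v)\rangle+a(u-v,u-v)\ge\mu\|u-v\|^2.\tag{3.9}$$

*Then each of the statements (a) and (c) of Theorem 3.2 holds if and only if (2.1) has exactly one solution on every closed convex subset of $D$ that meets $\operatorname{dom}f$. In particular, either statement gives a unique solution on $D$.*

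*Proof.* The function $g$ is separately continuous. The left side of (3.9) equals $-g(u,v)-g(v,u)$, so (3.7) holds.

Fix $v_0\in\operatorname{dom}f$. By (3.9) and the growth assumption, there is a constant $L$ such that $u\succeq v_0$ implies

$$f(u)+\mu\|u-v_0\|^2\le f(v_0)-g(v_0,u)\le L(1+\|u\|).$$

Since $f$ has a continuous affine minorant, both $\|u\|$ and $f(u)$ are bounded above for such $u$. By reflexivity, every closed convex subset of $D$ that meets $\operatorname{dom}f$ is admissible. Theorem 3.2 now applies. $\square$

**Remark 3.5.** Corollary 3.4 contains both theorems of [16]. There $a(v,v)\ge c\|v\|^2$ with $c>0$, and $\|\eta(u,v)\|\le\delta\|u-v\|$. Write

$$N(Tu,Au)-N(Tv,Av)=[N(Tu,Au)-N(Tv,Au)]+[N(Tv,Au)-N(Tv,Av)]$$

and pair each bracket with $\eta(u,v)$. Under the hypotheses of [16, Theorem 3.1], the two terms are at least $\alpha\|u-v\|^2$ and $0$, so (3.9) holds with $\mu=c+\alpha$. Under those of [16, Theorem 3.2], they are at least $-\alpha\|u-v\|^2$ and $-\beta\gamma\delta\|u-v\|^2$, so it holds with $\mu=c-\alpha-\beta\gamma\delta>0$.

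For antisymmetric $\eta$, the 0-diagonally concave relation of [16] says that

$$\sum_{i=1}^m\lambda_i\langle N(Tu,Au)-z^*,\eta(v_i,u)\rangle\ge0\tag{3.10}$$

for every $m$ and every convex combination $u=\sum_i\lambda_iv_i$. Since $a$ is bilinear and $f$ is convex, (3.10) implies (3.8).

The corollary thus replaces (3.10) by a condition that is necessary for its conclusion. It also dispenses with the Lipschitz condition on $\eta$, the interior point of $\operatorname{dom}f$, and the coercivity of $a$. The last of these forces $B$ to be isomorphic to a Hilbert space.

**Example 3.6.** Let $B=D=\ell_2$ with unit vectors $e_n$, and let $a$ be the inner product. Take $f=0$, $z^*=0$, $A=0$, $N(x,y)=x$, and $Tu=(1+\|u\|^2)u$.

(1) For $\eta(v,u)=v-u$, all hypotheses of [16, Theorem 3.1] hold. However, $-g(\cdot,6e_1)$ equals $-16$ at $e_1+e_n$ for $n\ge2$, and $-15$ at the weak limit $e_1$. So the weak lower semicontinuity asserted in the proof in [16] can fail. Corollary 3.4 shows that the theorem is nevertheless true.

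(2) For $\eta(v,u)=\big(1+(1+\|u+v\|)^{-1}\big)(v-u)$, the value $g(u,v)$ has the sign of $\langle u,v-u\rangle$, so (3.8) holds. All hypotheses of [16, Theorem 3.1] hold except (3.10), which fails for $u=e_1$, $v_1=0$, $v_2=2e_1$. Thus (3.8) is strictly weaker than (3.10) even in the setting of [16].

**Example 3.7.** The following equilibrium problems, with $f=0$, show that the hypotheses of Theorems 3.1–3.3 are needed.

(1) *Triangles cannot be replaced by segments.* On $D=\mathbb R^2$, let

$$g(u,v)=\langle u,v-u\rangle+k(v-u),\qquad k(x)=\frac{x_1^3}{\|x\|^2},\quad k(0)=0.$$

Then $g$ is continuous, $g(u,v)+g(v,u)=-\|u-v\|^2$, and $D$ is admissible. On a line we have

$$g(b+te,b+t'e)=(t'-t)\big(\langle b,e\rangle+k(e)+t\|e\|^2\big),$$

so each segment carries exactly one solution. Since $k$ is odd, a solution $u$ on $D$ would give $k(x)=-\langle u,x\rangle$ for all $x$. This is impossible because $k$ is not linear.

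(2) *Strictness in (3.7), and uniqueness on triangles in Theorem 3.3, cannot be omitted.* On the unit ball of $\ell_2$, take Kakutani's fixed-point-free map $Ru=(\sqrt{1-\|u\|^2},u_1,u_2,\dots)$ from [13], and let

$$g(u,v)=\min\{0,\langle u-Ru,v-u\rangle\}.$$

Then $g$ is continuous, $g(u,v)+g(v,u)\le0$, and (3.8) holds. Lemma 2.3 gives a solution on every nonempty compact convex subset. There is none on the ball, since $g(u,Ru)<0$.

(3) *Continuity on finite-dimensional sections is not enough.* On the unit ball of $\ell_2$, let $g(u,v)=\langle u,v-u\rangle+\ell(v-u)$, where $\ell$ is a discontinuous linear functional. Both (3.7) and (3.8) hold, but a solution would make $\ell$ bounded below on the ball.

(4) *Weak compactness cannot be replaced by boundedness.* On the unit ball of $c_0$, let $g(u,v)=\sum_n2^{-n}(u_n-1)(v_n-u_n)$. This function is continuous and satisfies (3.7) and (3.8). A solution would have $u_n=1$ for all $n$, which is impossible in $c_0$.

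**Remark 3.8.** The necessity of (3.8) concerns solvability on all the subsets considered. A single problem on $D$ may have a solution without it. The idea of recovering the KKM property from solvability on all subsets is due to John [12]; see also Lassonde [14]. Their results concern Minty inequalities and convex-valued maps, whereas Lemma 2.6 uses uniqueness in place of convexity. Theorem 3.1 resembles the Ryll-Nardzewski fixed point theorem in combining weak compactness with a hypothesis on the norm topology. The use of a smooth norm to control sums of weakly small increments, as in Step 2, is familiar from proofs of the Banach–Saks property.
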